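\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[breaklinks]{hyperref}

\DeclareMathOperator\DPLL{DPLL}

\begin{document}

\title{Hard satisfiable formulas for DPLL with deterministic small-memory heuristics: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{DPLL with small memory: a short proof}
\institute{}

\maketitle

\begin{abstract}
A $\DPLL$ algorithm searches for a satisfying assignment by splitting on a variable and a value suggested by a heuristic. Gaevoy proved that every deterministic one-pass heuristic with $o(n/\log n)$ memory, where $n$ is the input length, gives the same answer on two formulas with opposite unique satisfying assignments. In both formulas, every wrong substitution is exponentially hard to refute in tree-like resolution.

We give a short proof of this theorem. It surrounds two copies of a hard unsatisfiable formula with clauses of width three and four, and applies the pigeonhole principle once. The proof works for $o(n)$ memory and forces $2^{\Omega(n/\log n)}$ recursive calls on a satisfiable formula. The same time bound holds for deterministic heuristics with two-way access to the input and $\log n-3\log\log n$ binary cells of memory.

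\keywords{DPLL \and SAT \and online Turing machines \and sublinear space}
\end{abstract}

\section{Introduction}

A $\DPLL$ algorithm~\cite{DP,DLL} decides whether a CNF formula $\varphi$ is satisfiable by backtracking. A heuristic names a variable $z$ and a value $c$. The algorithm explores $\varphi[z\coloneqq c]$, and turns to $\varphi[z\coloneqq 1-c]$ if it finds no solution there. On unsatisfiable inputs, lower bounds for tree-like resolution, such as those for Tseitin formulas~\cite{Tseitin,Urquhart}, apply to every heuristic.

On satisfiable inputs a perfect heuristic never backtracks, so a lower bound needs some restriction. Nikolenko~\cite{Nikolenko} treated two specific heuristics. Alekhnovich, Hirsch and Itsykson~\cite{AHI} treated myopic algorithms, which see only part of the formula exactly, and drunken algorithms, which choose values at random. Later work added cut heuristics~\cite{IS} and splitting on linear forms~\cite{IK}.

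Gaevoy~\cite{Gaevoy} restricted the memory of the heuristic instead. The main theorem of that paper (its Theorem~2) concerns any deterministic online heuristic with $o(n/\log n)$ memory. It provides pairs of hard satisfiable formulas that have opposite unique satisfying assignments and receive the same answer. Its proof, the only one we know of, starts from the full-rank boundary expanders of~\cite{AHI} and the size--width relation~\cite{BW}. It counts, by case analysis, the additional equations that spoil expansion. It then uses two nested pigeonhole arguments and linear algebra to choose an equation and the right-hand sides.

\emph{Our contribution.} We prove this theorem (Theorem~\ref{Main} below) without those steps, by assigning its requirements to separate groups of clauses. Two variables $u,v$ act as a switch. When $u\ne v$, the formula becomes one of two disjoint copies of a hard unsatisfiable formula. No single substitution can spoil both copies, which gives hardness. When $u=v$, only two opposite assignments are allowed, and the beginning of the formula decides between them. We choose these assignments so that the decision rests on something the heuristic has forgotten.

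The argument allows $o(n)$ memory in place of $o(n/\log n)$, and this is optimal. It also gives both running time bounds of~\cite{Gaevoy}. The unsatisfiable formula is used as a black box, so Urquhart's classical theorem~\cite{Urquhart} would suffice. We include a short proof of the tree-like case, which leaves the existence of ordinary expander graphs as the only imported result.

The ingredients have precedents. Pairs with opposite solutions, and a selector variable, appear in~\cite{Gaevoy}. Guarding a hard unsatisfiable formula by additional literals goes back to~\cite{Nikolenko} and to the bound for drunken algorithms in~\cite{AHI}. A suffix that singles out one constraint of the prefix is the usual device in streaming lower bounds for satisfiability~\cite{CC,Vu,SV}. What we add is the formula in the proof of Theorem~\ref{Main}, which combines them.

\emph{Further research.} As in~\cite{Gaevoy}, the heuristics here are deterministic and the formulas depend on the heuristic. We do not treat randomized heuristics. As noted in~\cite{Gaevoy}, extending the bound to all offline heuristics with $O(\log n)$ memory would separate $\mathsf{L}$ from $\mathsf{NP}$.

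\section{Sublinear space}

All machines are deterministic and have a read-only input tape, a working tape and a write-only output tape. A \emph{memory configuration} consists of the state, the contents of the working tape and the position of its head. Logarithms are binary.

\begin{definition}
A machine is \emph{online} if its input head never moves left. A machine without this restriction is \emph{offline}.
\end{definition}

An online machine may be told the input length in advance, so the machines with shifted input of~\cite{Gaevoy} are included.

A formula is written clause by clause, each literal as a sign and the binary number of a variable. In this section the inputs are formulas of length $n$ with variable numbers at most $n$. An answer is a variable of the input, a bit, or both, so it has $O(\log n)$ symbols.

\begin{lemma}\label{Online}
Let $M$ be an online machine with $o(n)$ memory. The words of any given length $r\le n$ can be divided into $2^{o(n)}$ classes so that, for $p,p'$ in one class, $M$ gives the same answer on any two inputs $pw$ and $p'w$ of length $n$.
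\end{lemma}
\begin{proof}
Only words that begin some input matter. Run $M$ until it moves past $p$ or halts, and classify $p$ by the memory configuration and the string printed so far. There are $2^{o(n)}$ possibilities. Together with $w$, these data determine the answer.\qed
\end{proof}

The offline version is needed only for Corollary~\ref{CorOffline}. Its proof uses Shepherdson's tables~\cite{Shepherdson}, as does the simulation in~\cite[Theorem~1]{Gaevoy}.

\begin{lemma}\label{Offline}
Lemma~\ref{Online} also holds for an offline machine that uses at most $s=\log n-3\log\log n$ cells of a binary working tape. It remains true if the two inputs carry the same extra word before or after the formula.
\end{lemma}
\begin{proof}
There are $O(s2^s)=O(n/\log^2 n)$ memory configurations. Start $M$ in each of them at each end of $p$, and run it until it leaves $p$ or halts. Record whether it exits left, exits right or halts, its final memory configuration, and the string printed. Record $\bot$ instead if it loops, exceeds the memory bound or prints more than an answer can hold. These cases do not arise in a run on an actual input.

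Classify $p$ by the resulting table, which has $O(n/\log n)$ bits. Suppose that $p$ and $p'$ have equal tables. By induction on the number of visits to this block, the two runs agree outside it and print the same string.\qed
\end{proof}

\section{DPLL}

A \emph{heuristic} $H$ maps a CNF formula $\varphi$ to a pair $(z,c)$, where $z$ is a variable of $\varphi$ and $c\in\{0,1\}$. The procedure $\DPLL_H(\varphi)$ accepts if $\varphi$ has no clauses and rejects if $\varphi$ has an empty clause. Otherwise it calls itself on $\varphi[z\coloneqq c]$ and, if that call rejects, on $\varphi[z\coloneqq 1-c]$. It accepts if one of these calls does. We write $\DPLL_{A,B}$ when $z=A(\varphi)$ and $c=B(\varphi,z)$ are computed by separate machines.

\begin{definition}
A \emph{decision tree} for an unsatisfiable formula $\varphi$ is a binary tree that queries variables, none twice on a path, so that the answers leading to each leaf falsify a clause of $\varphi$. Let $T(\varphi)$ be the least number of leaves in such a tree.
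\end{definition}

The recursion tree of $\DPLL_H$ on an unsatisfiable $\varphi$ is a decision tree. So is a tree-like resolution refutation, read from the empty clause with repeated queries skipped. Hence both have size at least $T(\varphi)$. Moreover,
\begin{equation}\label{Restrict}
T(\varphi[z\coloneqq c])\le T(\varphi),
\end{equation}
since every query to $z$ can be replaced by its subtree for the answer $c$.

\section{Lower bounds on satisfiable formulas}

We start with hard unsatisfiable formulas. The next lemma is a weak form of Urquhart's theorem~\cite{Urquhart}. Its proof is the standard argument that keeps the contradiction in the largest component (see, for example,~\cite{BC}). It uses the existence of expanders~\cite{Bollobas}: for some constant $d$ and all large $m$, there is a $d$-regular graph on $m$ vertices in which at least $5|U|$ edges leave every set $U$ of at most $m/2$ vertices.

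\begin{lemma}\label{Unsat}
For all large $m$ there is an unsatisfiable CNF formula $F$ with $O(m)$ occurrences of literals and $T(F)\ge 2^m$.
\end{lemma}
\begin{proof}
Put a variable on each edge of the graph above. Require the sum modulo $2$ of the incident variables to be $1$ at one vertex and $0$ at all others. Let $F$ express each equation by $2^{d-1}$ clauses. The equations add up to $0=1$, so $F$ is unsatisfiable.

Fix a decision tree for $F$. For a node $t$ of depth at most $2m$, let $G_t$ be the graph without the edges queried above $t$. It has a \emph{giant} component with more than $m/2$ vertices, since otherwise at least $5m/2$ edges would have been deleted. Call $t$ \emph{live} if some assignment reaching $t$ violates just one equation, at a vertex of the giant. By flipping the edges of a path in $G_t$, we can move this violation to any vertex of the giant and still reach $t$. In particular, a live node is not a leaf. The all-zero assignment shows that the root is live.

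Let a live node $t$ of depth less than $2m$ query $e$. The giant of $G_t-e$ lies inside that of $G_t$, and moving the violation there shows that one child is live. If $e$ lies on a cycle of $G_t$, flipping that cycle shows that the other child is live too. Otherwise deleting $e$ increases the number of components, which happens fewer than $m$ times along a path. So every maximal path of live nodes from the root has length $2m$ and passes at least $m$ nodes with two live children. The tree therefore has at least $2^m$ leaves.\qed
\end{proof}

\begin{definition}
A satisfiable formula $\Phi$ is \emph{$m$-hard} if $T(\Phi[z\coloneqq c])\ge 2^m$ whenever $\Phi[z\coloneqq c]$ is unsatisfiable. Two assignments are \emph{opposite} if they differ on every variable.
\end{definition}

\begin{theorem}\label{Main}
Let $H$ be a deterministic online heuristic with $o(n)$ memory. For all large $m$ there are two $m$-hard satisfiable formulas such that:
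\begin{enumerate}
\item they have the same $O(m)$ variables and the same length $n=\Theta(m\log m)$;
\item each has a unique satisfying assignment, and these assignments are opposite;
\item $H$ gives the same answer on both.
\end{enumerate}
\end{theorem}

Hardness in~\cite{Gaevoy} asks that each unsatisfiable $\Phi[z\coloneqq c]$ need tree-like refutations of size $2^{\ell/\log^{O(1)}\ell}$, with $\ell$ at least proportional to the size of the formula. Since $2^m\ge 2^{n/\log^2 n}$ for large $m$, Theorem~\ref{Main} contains~\cite[Theorem~2]{Gaevoy}.

\begin{proof}
Let $F_0,F_1$ be copies of the formula from Lemma~\ref{Unsat} on disjoint sets of variables. Add new variables $u,v,x_1,\dots,x_m,y_1,\dots,y_m$, and number all variables consecutively. Let $\pi$ be a permutation of $\{1,\dots,m\}$, and let $\sigma=(\sigma_0,\sigma_1)$ be a pair of opposite assignments with $\sigma_b(u)=\sigma_b(v)=b$. The formula $\Phi_{\pi,\sigma}$ consists of three groups of clauses, in the following order, with $b$ ranging over $\{0,1\}$ in each:
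\begin{align}
(u=v=x_i=b)&\ \to\ y_{\pi(i)}=1 && \text{for } i=1,\dots,m, \tag{A}\label{A}\\
(u=v=b)&\ \to\ z=\sigma_b(z) && \text{for each variable } z\notin\{u,v\}, \tag{B}\label{B}\\
(u=b\ \land\ v=1-b)&\ \to\ C && \text{for each clause } C \text{ of } F_b. \tag{C}\label{C}
\end{align}
Each implication is a single clause. Within each group, the number of occurrences of every literal is independent of $\pi$ and $\sigma$. So all these formulas have one length $n=\Theta(m\log m)$, and their prefixes~\eqref{A} also have a common length. The prefix depends only on $\pi$, and the rest only on $\sigma$.

\emph{Equal answers.} There are $m!=2^{\Omega(n)}$ prefixes. By Lemma~\ref{Online}, for large $m$ there are $\pi\ne\tau$ such that $H$ gives the same answer on $\Phi_{\pi,\sigma}$ and $\Phi_{\tau,\sigma}$ for every $\sigma$. Pick $k$ with $\pi(k)\ne\tau(k)$. Let $\sigma_b$ give the value $b$ to $u,v,x_k,y_{\tau(k)}$ and the value $1-b$ to all other variables. Our two formulas are $\Phi_{\pi,\sigma}$ and $\Phi_{\tau,\sigma}$.

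\emph{Opposite unique solutions.} Since $F_0$ and $F_1$ are unsatisfiable, \eqref{C} holds exactly when $u=v$. Hence $\sigma_0$ and $\sigma_1$ are precisely the assignments satisfying~\eqref{B} and~\eqref{C}. Under either of them, $u=v=x_i$ holds exactly for $i=k$. So~\eqref{A} reduces to $y_{\pi(k)}=1$ in $\Phi_{\pi,\sigma}$, which selects $\sigma_0$. It reduces to $y_{\tau(k)}=1$ in $\Phi_{\tau,\sigma}$, which selects $\sigma_1$.

\emph{Hardness.} Let $\Phi$ be either formula. The substitution $(u,v)\coloneqq(b,1-b)$ turns $\Phi$ into exactly $F_b$. Suppose that $\Phi[z\coloneqq c]$ is unsatisfiable. If $z\in\{u,v\}$, choose $b$ so that this substitution agrees with $z\coloneqq c$. Otherwise choose $b$ so that $z$ does not occur in $F_b$. In both cases the substitution turns $\Phi[z\coloneqq c]$ into $F_b$ as well. By~\eqref{Restrict}, $T(\Phi[z\coloneqq c])\ge T(F_b)\ge 2^m$.\qed
\end{proof}

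\begin{corollary}\label{CorOnline}
For every deterministic online heuristic $H$ with $o(n)$ memory there is an infinite family of satisfiable formulas on which $\DPLL_H$ makes $2^{\Omega(n/\log n)}$ recursive calls, where $n$ is the length of the formula.
\end{corollary}
\begin{proof}
Let $(z,c)$ be the common answer of $H$ on the pair from Theorem~\ref{Main}. For one formula $\Phi$ of the pair, the only solution has $z\ne c$. The first recursive call is then on the unsatisfiable formula $\Phi[z\coloneqq c]$, and its recursion tree has at least $2^m$ leaves.\qed
\end{proof}

Neither order of growth can be improved. With $O(n)$ memory, an online heuristic can store its input and find a solution by exhaustive search. A formula of length $n$ has $O(n/\log n)$ variables, so $\DPLL$ always makes $2^{O(n/\log n)}$ calls.

\begin{corollary}\label{CorOffline}
The conclusion of Corollary~\ref{CorOnline} holds for every deterministic offline heuristic $H$ that uses at most $\log n-3\log\log n$ binary cells on formulas of length $n$. It also holds for $\DPLL_{A,B}$ if $A$ and $B$ are deterministic and each obeys this bound. In particular, it holds for $(1-\varepsilon)\log n$ binary cells, for any fixed $\varepsilon>0$.
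\end{corollary}
\begin{proof}
The proofs of Theorem~\ref{Main} and Corollary~\ref{CorOnline} use the restrictions on $H$ only through Lemma~\ref{Online}, so we may use Lemma~\ref{Offline} in its place. For a pair $A,B$, take the common refinement of their partitions, which still has $2^{o(n)}$ classes. On two formulas with prefixes in one class and equal suffixes, $A$ returns the same variable, and then $B$ returns the same value.\qed
\end{proof}

\end{document}
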